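# Learning Coefficients of Three-Layer Networks with Constant Output Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A soft committee machine is a three-layer neural network whose output weights are constants. For an odd activation function such as tanh, it ceases to be semiregular once three hidden units are redundant, so the formula of Kurumadani (2025) does not apply.

We determine its learning coefficient at the zero function for $N$ inputs and $H\ge4$ hidden units, for all but finitely many pairs $(N,H)$. The value is an explicit piecewise linear function of $H$ and does not depend on the output weights. For the remaining pairs we prove that it is an upper bound, with an explicit error term.

For large $N$, the semiregular formula is correct up to width $N(N+1)/2+3$ and wrong at every larger width. For fixed $N$, the coefficient grows like an explicit multiple of $H^{N/(N+1)}$.

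**Keywords:** singular learning theory, real log canonical threshold, soft committee machine, oscillatory integral

## 1 Introduction

The learning coefficient $\lambda$ replaces half the number of parameters in the asymptotics of the Bayesian free energy and generalization loss (Watanabe, 2009). Kurumadani (2025) proved that $\lambda=(d-r+rm)/(2m)$ for semiregular models. Here $d$ is the number of parameters, $r$ is the rank of the Fisher information matrix, and $m$ is the first order at which the remaining parameters affect the likelihood. The proof requires that the term of order $m$ have no nontrivial real zero modulo the scores.

The neural network example in that paper has one input and two redundant units with constant output weights. Networks with constant output weights are the soft committee machines of statistical mechanics (Saad and Solla, 1995). Remark 3.2 of Kurumadani (2025) observes that semiregularity fails for tanh with three or more redundant units. The units can then cancel to higher order, and the possible order grows with the width. We know of no published general formula in this situation.

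For trainable output weights, Aoyagi (2006) found the coefficient with one input. Kurumadani (2026) gave an upper bound for several inputs by a counting rule, and Watanabe (2026) gave an upper bound of order $H^{N/(N+1)}$. Such bounds come from exhibiting a large set of nearly true parameters. An exact value also requires excluding every larger set.

We do this for constant output weights. The lower bound is a mean value estimate for oscillatory integrals, similar to those in Tarry's problem (Arkhipov et al., 2004). We borrow the use of stationary sets from Basu et al. (2021), who treated that problem in two variables, and the separation of broad and narrow contributions from Bourgain and Guth (2011). Our count of polynomials follows Castelnuovo's classical use of points in general position and is related to the volume inequalities of Gressman (2019). The main additional ingredient is an inequality for deformations of the phase (Lemma B.2), which lets us reach widths that are small compared with the input dimension.

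Section 2 reduces the problem to power sums. Section 3 states the result, Section 4 gives examples, Section 5 contains the proof, and Section 6 concludes.

### Definitions and Assumptions

Let $X$ be a random vector in $\mathbb R^N$, let $\mathcal N$ be an independent standard normal variable, and let $A_1,\dots,A_H$ be nonzero real constants. The model is
$$Y=f(X,W)+\mathcal N,\qquad f(x,W)=\sum_{i=1}^HA_i\,\sigma(w_i\cdot x).$$
The parameter $W$ is the $H\times N$ matrix with rows $w_i$. It ranges over a closed ball $\Theta$ about the origin, with a positive continuous prior density. The true distribution is $Y=\mathcal N$, so the Kullback–Leibler divergence is $K(W)=\frac12\mathbb E[f(X,W)^2]$.

From now on $d,k,D$ denote positive **odd** integers, and the multi-index $\alpha\in\mathbb Z_{\ge0}^N$ always has odd degree. Put
$$F_\alpha(W)=\sum_iA_iw_i^\alpha,\qquad n_j(l)=\binom{l+j-1}{j},$$
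$$\nu_k=\sum_{d\le k}n_d(N),\qquad \kappa_k=\sum_{|\alpha|\le k}\alpha_1=\sum_{d\le k}\binom{N+d-1}{N}.$$
For $k\ge3$ we have $\kappa_k-\kappa_{k-2}\ge2N$. We write $S_d$ for the forms of degree $d$ in $N$ variables, and $V_k=\bigoplus_{d\le k}S_d$.

**Assumption 1.** The function $\sigma$ is odd and real analytic on $\mathbb R$, and $\sigma^{(k)}(0)\ne0$ for every odd $k$. The support of $X$ is compact and has an interior point.

The functions tanh, sin, arctan and erf satisfy this assumption.

## 2 Real log canonical thresholds

We use the volume characterization (Watanabe, 2009, Theorem 7.1):
$$2\lambda=\lim_{\varepsilon\to0}\frac{\log\operatorname{vol}\{W\in\Theta:K(W)\le\varepsilon^2\}}{\log\varepsilon}.\tag{2.1}$$

**Lemma 2.1.** For each $D$ there is $C$ such that, on $\Theta$,
$$C^{-1}\max_{|\alpha|\le D}|F_\alpha|\le\sqrt K\le C\Big(\max_{|\alpha|\le D}|F_\alpha|+|W|^{D+2}\Big).$$

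*Proof.* The second inequality is Taylor's formula. For the first, work in the ring of analytic germs at a point of $\Theta$, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be generated by the functions $\mathbb E[\chi(X)f(X,\cdot)]$ with $\chi$ bounded. Every element of $\mathcal I$ is $O(\sqrt K)$.

The class of $f(x,\cdot)$ modulo $\mathcal I+\mathfrak m^n$ is analytic in $x$ and orthogonal to every $\chi$. It vanishes on the support of $X$, hence for all $x$. Its derivatives at $x=0$ are nonzero multiples of the classes of the $F_\alpha$. Krull's intersection theorem gives $F_\alpha\in\mathcal I$, and compactness finishes the proof. ∎

Fix $D\ge3$. For a prime $p$, let $\psi$ be an additive character of $\mathbb Q_p$ with kernel $\mathbb Z_p$. For $R$ a power of $p$, define
$$I(P)=\int_{\mathbb Z_p^N}\psi(P(x))\,dx,\qquad \mathcal M_H(R)=\mathbb E\,|I(P)|^H,$$
where $P$ is uniform among the elements of $V_D$ whose coefficients satisfy $|P_\alpha|_p\le R$. For real $H\ge1$, put
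$$\mu(H)=\liminf_{p\to\infty}\ \liminf_{R\to\infty}\frac{-\log\mathcal M_H(R)}{\log R}.$$
This function is nondecreasing, and it is concave by Hölder's inequality.

**Lemma 2.2.** $2\lambda\ge\mu(H)$.

*Proof.* Take a log resolution of the ideal $(F_\alpha:|\alpha|\le D)$ defined over $\mathbb R$ (Hironaka, 1964). Let $c$ be the minimum of $(h+1)/e$ over its complex divisors, where $e>0$ and $h$ are the orders of the ideal and of the Jacobian. The real threshold is the minimum over those divisors that have real points (see Saito, 2007). Hence $2\lambda\ge c$ by Lemma 2.1.

Choose a complex point on a minimizing divisor and on no other. The point, the resolution and the $A_i$ are defined over a finitely generated field. Cassels (1976) proved that such a field embeds in $\mathbb Q_p$ for infinitely many $p$, with finitely many prescribed nonzero elements mapped to units. We prescribe the $A_i$.

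Integrating near the chosen point, and rescaling by homogeneity, shows that
$$\operatorname{vol}\{W\in\mathbb Z_p^{H\times N}:|F_\alpha(W)|_p\le R^{-1}\text{ for }|\alpha|\le D\}\ge C^{-1}R^{-c}.$$
By orthogonality the left side equals $\mathbb E\prod_iI(A_iP)$. By Hölder's inequality this is at most $\mathcal M_H(R)$. Thus $c\ge\mu(H)$. ∎

## 3 Main Theorem

Define
$$g(h)=\min_{k\ge3}\Big\{\frac{\nu_k}{N}+\frac{h-\kappa_k}{k}\Big\},\qquad h_i=H-N-1+2i,$$
$$\lambda_0(N,H)=\frac12\sum_{i=1}^Ng(h_i).\tag{3.1}$$
The function $g$ is concave. It has slope $1/3$ below $\kappa_3$ and slope $1/k$ on $[\kappa_{k-2},\kappa_k]$.

**Main Theorem.** *There is an absolute constant $N_0$ with the following property. Under Assumption 1, for $H\ge4$ and arbitrary nonzero output weights,*
$$\lambda=\lambda_0(N,H)$$
*in each of these cases:*

1. $N=1$;
2. $H\ge\kappa_7-N+1$;
3. $N\ge N_0$.

*These cases omit only finitely many pairs $(N,H)$. For every $N$ and every $H\ge4$, we have $\lambda_0-N^2/2\le\lambda\le\lambda_0$.*

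**Remark 3.1.** Shrinking all weights at a common rate gives the value $Ng(H)/2$. This corresponds to the counting rule of Kurumadani (2026) without its demand constraint. Formula (3.1) is strictly smaller exactly when $|H-\kappa_k|<N-1$ for some $k\ge3$. At those widths a larger volume is obtained by letting the weight vectors gather near a proper subspace.

**Corollary 3.1.** Add $H_*$ units to both the model and the true network, with the same nonzero output weights and true input weights $w_j^*$. Suppose that the variables $\sigma'(w_j^*\cdot X)X_i$ and the odd monomials in $X$ are linearly independent. In cases 1–3, the local learning coefficient at $(w^*,W=0)$ is $NH_*/2+\lambda_0(N,H)$.

*Proof.* Let $\mathcal J$ be the ideal of germs generated by $w-w^*$ and all $F_\alpha$. Since $\mathcal J$ is finitely generated and the $F_\alpha$ are homogeneous, those of large degree lie in $\mathfrak m\mathcal J$. Define $\mathcal I$ as in Lemma 2.1, using the difference of the regression functions. Choosing $\chi$ dual to the independent variables, up to a large degree, gives $\mathcal J\subset\mathcal I+\mathfrak m\mathcal J$. Nakayama's lemma gives $\mathcal J\subset\mathcal I$.

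The divergence is therefore comparable to $|w-w^*|^2+K(W)$. The sets constructed in Section 5 shrink to $W=0$, so the local coefficient of $K$ there is $\lambda_0$. ∎

## 4 Examples

**Example 4.1.** The model has $HN$ parameters, Fisher rank $N$, and $m=3$. The semiregular formula would give
$$\lambda=\frac{N(H+2)}6.$$
For $N\ge N_0$, this is correct when $4\le H\le N(N+1)/2+3$. For every $N$, it is too large at every greater width.

**Example 4.2.** For $N=1$ and $n=\lfloor\sqrt H\rfloor$, we obtain $\lambda=(H+n^2+n)/(4n+2)$. This is also the value for trainable output weights (Aoyagi, 2006). The two models differ in high dimension, since setting trainable output weights to zero gives the bound $H/2$.

**Example 4.3.** For $N=2$ we have $\kappa_7=50$ and $\kappa_9=95$. Thus $\lambda=10-1/63$ at $H=50$, $\lambda=(H+40)/9$ for $51\le H\le94$, and $\lambda=15-1/99$ at $H=95$.

**Example 4.4.** For fixed $N$, we have $\nu_k\sim k^N/(2\,N!)$ and $\kappa_k\sim k^{N+1}/(2(N+1)!)$. Hence
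$$\lambda\sim\frac{\{2(N+1)!\,H\}^{N/(N+1)}}{4\,N!}\qquad(H\to\infty).$$

## 5 Proof of the Main Theorem

The lower bound rests on Theorem 5.1, which is proved in Appendices A and B. Put
$$e_d(l)=n_0(l)+n_2(l)+\dots+n_{d-1}(l),\qquad\Gamma_k(l)=\sum_{d<k}e_d(l).$$

**Definition 5.1.** Let $s_\alpha\ge0$ for $|\alpha|\le D$, and let $0\le a_1\le\dots\le a_N$. Write $a_+=\sum_la_l$ and $v_k=\sum_{|\alpha|\le k}s_\alpha$. The pair $(s,a)$ is *admissible* if
$$s_\alpha\le(|\alpha|+1)a_N,\tag{5.1}$$
$$v_k\le\kappa_ka_+-\sum_l\Gamma_k(l)a_l+\tfrac{k+1}2Na_N\qquad(k\le D),\tag{5.2}$$
$$v_3\le\big(\tfrac{11}{24}N^2+C_0N\big)a_+.\tag{5.3}$$
Here $C_0$ is an absolute constant supplied by Appendix B.

**Theorem 5.1.** *Let $u_\alpha\in[0,1]$, $|\alpha|\le D$, satisfy $\sum_\alpha u_\alpha\alpha_i\le h_i$ for all $i$. If*
$$\sum_\alpha u_\alpha s_\alpha\le Ha_+\tag{5.4}$$
*for every admissible pair, then $\mu(H)\ge\sum_\alpha u_\alpha$.*

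The upper bound uses the next lemma. Its topological step is a standard way of finding real linear spaces on varieties of odd degree (compare Debarre and Manivel, 2000).

**Lemma 5.1.** Let $k\ge3$, $H\ge\kappa_k-N$ and $\eta_\alpha\in(0,1]$. Consider the real $H\times N$ matrices whose $N$ singular values lie in $[1/4,2]$ and which satisfy $|F_\alpha|\le\eta_\alpha$ for $|\alpha|\le k$. Their volume is at least $c\prod\eta_\alpha$, with $c>0$ independent of $\eta$.

*Proof.* First take unit columns. The $F_\alpha$ and the inner products of distinct columns are sections of line bundles on $(\mathbb{RP}^{H-1})^N$. The first Stiefel–Whitney class of each is the sum of the generators $\xi_i$ over the columns in which it is odd. Assign each section to the last such column.

The $N$ monomials $x_i^2x_j$ show that at most $\kappa_k-2N$ multi-indices have $\alpha_i$ odd. So each column receives at most $\kappa_k-N-1\le H-1$ sections. Add zero sections of class $\xi_i$ until each receives $H-1$, and call the sections $G_j$. The product of their classes has lexicographic leading term $\prod\xi_i^{H-1}$ and is therefore nonzero. Hence any sections of these bundles have a common zero.

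Apply this to $G_j+\eta_j\sum_\iota c_{j\iota}m_{j\iota}$, with $\eta_j\in(0,1]$ and $c_{j\iota}\in[-1,1]$. Here $m_{j\iota}$ runs over the products of one entry from each column in which the $j$-th bundle is odd. Cover the product of spheres by finitely many sets on which, for every $j$, one $m_{j\iota}$ is bounded away from zero.

On such a set, fix the other coefficients. The equations then express the $N(H-1)$ distinguished coefficients as a smooth function of $W$ with Jacobian $O(\prod\eta_j^{-1})$. Every choice of coefficients has a solution, and each solution satisfies $|G_j|\le C\eta_j$. The area formula and Fubini's theorem give
$$\operatorname{vol}\{|G_j|\le C\eta_j\text{ for all }j\}\ge c\prod\eta_j.$$
Take $\eta_j=\eta_\alpha/C$ for the $F_\alpha$ and a small constant otherwise. Finally, multiply the columns by factors in $[1/2,1]$. ∎

### Upper bound

If $h_N\le\kappa_3$, impose $|W|\le\varepsilon^{1/3}$ and $|\sum A_iw_i|\le\varepsilon$. This set has volume of order $\varepsilon^{N(H+2)/3}=\varepsilon^{2\lambda_0}$, and $K=O(\varepsilon^2)$ on it.

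Otherwise choose the largest $k$ with $\kappa_k<h_N$, and let $n$ be the number of $i$ with $h_i\le\kappa_k$. Set $b_i=1/k$ for $i\le n$ and $b_i=1/(k+2)$ for $i>n$. Apply Lemma 5.1 with $\eta_\alpha=\varepsilon^{1-b\cdot\alpha}$ and multiply column $i$ by $\varepsilon^{b_i}$.

Now add to the first $n$ columns linear combinations of the others. Take the coefficients on a grid in $[0,1]$ of mesh $C\varepsilon^{1/k-1/(k+2)}$. These shears preserve volume, and their images are disjoint for large $C$ by the bounds on the singular values. Lemma 2.1 gives $K=O(\varepsilon^2)$ on all the images. Their total volume is at least a constant times $\varepsilon$ to the power
$$H\sum_ib_i+\sum_{|\alpha|\le k}(1-b\cdot\alpha)-n(N-n)\Big(\frac1k-\frac1{k+2}\Big)=\nu_k+\sum_i(h_i-\kappa_k)b_i=2\lambda_0.$$
By (2.1), $\lambda\le\lambda_0$.

### Lower bound

Take $D$ large. By Lemma 2.2 and concavity, it suffices to prove $\mu\ge2\lambda_0$ at the endpoints of the intervals on which $\lambda_0$ is linear.

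For $H=4$, note that $I(P)$ is real. Thus $\mathcal M_4$ is the volume in Lemma 2.2 with all $A_i=1$. The linear equations contribute $R^{-N}$. Modulo them, the cubic form $\sum(w_i\cdot x)^3$ is $-3\prod_{i<j\le3}(w_i+w_j)\cdot x$. Gauss's lemma then gives $\mathcal M_4=O(R^{-2N}\log^2R)$. Hence $\mu(4)\ge2N=2\lambda_0(N,4)$.

The other endpoints are $H=\kappa_k-N+1+2q$, with $k\ge3$ and $0\le q<N$. With $n=N-q$, we have $h_i=\kappa_k+2(i-n)$. Define $u$ as follows.

- For $|\alpha|\le k$, put $u_\alpha=1$, except that $u_\alpha=1-2/k$ on the monomials $x_i^{k-1}x_j$ with $i+j\le n$.
- For each $m=1,\dots,q$, add the weight $2/\binom{m+k+1}{k+1}$ to every monomial of degree $k+2$ in the last $m$ variables.

Summed over all $m\ge1$, the latter weights equal $2/k$, so $u_\alpha\le1$. Step $m$ adds $2$ to $\sum u_\alpha\alpha_i$ for each of the last $m$ indices. Consequently
$$\sum_\alpha u_\alpha\alpha_i=h_i,\qquad\sum_\alpha u_\alpha=\nu_k-\frac{n(n-1)}k+\frac{q(q+1)}{k+2}=2\lambda_0.$$

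It remains to check (5.4). By (5.1), its left side is at most $v_k+\Delta$, where
$$\Delta=\sum_{m=1}^q\min\Big\{3ma_N,\ 2v_{k+2}\Big/\binom{m+k+1}{k+1}\Big\}.$$

*The case $k\ge7$.* We have $\Delta+(N-1)a_+\le3N(N-1)a_N$. By (5.2), it suffices that
$$\Gamma_k(N)\ge\tfrac{k+1}2N+3N(N-1).\tag{5.5}$$
For $k=7$ this reads $\binom{N+3}4+3\ge2N^2$. It holds for $N\le3$ by inspection, and $\binom{N+3}4/N^2$ is increasing and exceeds $2$ for $N\ge4$. Larger $k$ follow because $\Gamma_{k+2}(N)-\Gamma_k(N)=e_k(N)\ge N$. This proves case 2.

For $N=1$, inequality (5.5) also holds at $k=5$, and $k=3$ gives $H=4$. This proves case 1.

*The cases $k=3,5$ with $N$ large.* By (5.2), $v_{k+2}=O(N^{k+1})a_+$. Splitting the sum at $m=N^{(k+1)/(k+2)}$ gives $\Delta=O(N^{12/7})a_+$.

For $k=3$, (5.4) follows from (5.3) and $H\ge N^2/2$. For $k=5$, we have $\Gamma_5(l)\ge l^2/2$, so Chebyshev's sum inequality gives $v_5\le(\kappa_5-N^2/6+3N)a_+$. Since $H\ge\kappa_5-N$, (5.4) follows again. This proves case 3.

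*The general bound.* By (5.2) and (5.5), $v_k\le(\kappa_k+3N)a_+$ for every $k$. Taking $u$ to be the indicator of $|\alpha|\le k$ gives $\mu(\kappa_k+3N)\ge\nu_k$. Concavity and $\mu(4)\ge2N$ now give, for all $H\ge4$,
$$\mu(H)\ge Ng(H-3N)\ge Ng(H)-N^2\ge2\lambda_0-N^2.\qquad∎$$

## 6 Conclusion

We obtained the learning coefficient of soft committee machines at the zero function outside a finite set of sizes, and the local coefficient at points where the redundant units vanish. The single order $m$ of the semiregular theory is replaced by the odd orders $3,5,7,\dots$, with transitions near the widths $\kappa_k$.

We have not proved equality for the finitely many remaining pairs, computed $N_0$, or determined the multiplicity. For a nonzero true network, other realization parameters may have smaller local coefficients.

## Appendix A Proof of Theorem 5.1

We use the following facts about $p$-adic semialgebraic sets and functions.

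- **Quantifier elimination** (Macintyre, 1976). Definable sets are semialgebraic. In particular, the value of a semialgebraic function is algebraic over its arguments and defining constants. This also holds in an ultrapower.
- **Fibre volumes** (Denef, 2000). In a semialgebraic family of subsets of $\mathbb Z_p^N$, the volume is a polynomial in the norms and valuations of finitely many semialgebraic functions of the parameters.
- **Cell decomposition** (Denef, 1986; Cluckers, 2004). Given finitely many semialgebraic functions $\phi(\varrho,x)$, with $x\in\mathbb Q_p$, their domain is a finite union of cells. A cell is defined by a condition on $\varrho$, bounds on $|x-\theta(\varrho)|_p$ by norms of functions of $\varrho$, and the requirement that $x-\theta(\varrho)$ lie in a fixed multiple of $(\mathbb Q_p^\times)^e$. On each cell, $|\phi|_p^e=|\phi_0(\varrho)|_p|x-\theta(\varrho)|_p^j$. All these data are semialgebraic.

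Fix $\delta\in(0,1/2)$, then a large integer $M\ge H$, and then a large prime $p$. Constants in $O(\delta)$ depend only on $N,H,D$. Other constants may depend on everything except $R$.

### Step 1: rescaling

Since $\sum u_\alpha\le HN$, we may discard the $P$ with $|I(P)|<R^{-N}$. For any other $P$, choose a lattice $L\subset\mathbb Z_p^N$ maximizing $|\int_L\psi(P)|\operatorname{vol}(L)^{-\delta}$. Then $\operatorname{vol}L\ge R^{-2N}$.

Let the elementary divisors of $L$ have norms $R^{-b_i}$, with $b_1\ge\dots\ge b_N\ge0$. There are $O(\log^NR)$ choices of $b$, and $O(R^{\sum_{i<j}(b_i-b_j)})$ lattices for each. Mapping $\mathbb Z_p^N$ onto a given $L$ turns the uniform distribution of $P$ into the uniform distribution on
$$B(b)=\{P:|P_\alpha|_p\le R^{1-b\cdot\alpha}\}.$$
By maximality, the rescaled polynomial is *broad*, meaning that $|\int_{L'}\psi(P)|\le\operatorname{vol}(L')^\delta|I(P)|$ for all lattices $L'\subset\mathbb Z_p^N$.

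We have $H\sum b_i-\sum_{i<j}(b_i-b_j)=\sum h_ib_i\ge\sum u_\alpha\,b\cdot\alpha$. It therefore suffices to prove, uniformly in $b$ and for large $R$,
$$\int_{P\in B(b),\ P\text{ broad}}|I(P)|^H\,dP\le R^{\,\sum(1-u_\alpha)(1-b\cdot\alpha)+O(\delta)}.\tag{A.1}$$

Let $P$ be broad. By inclusion–exclusion, the integral over the preimage of any $M^N$ hyperplanes of $\mathbb F_p^N$ is at most $2^{M^N}p^{-\delta}|I(P)|\le|I(P)|/2$ in absolute value. So some residue class outside those hyperplanes contributes at least $p^{-N}|I(P)|/2$. Choosing successively, we find $M$ such classes, any $N$ of which are linearly independent.

### Step 2: removing the oscillating part

For a polynomial $\Pi$ of degree at most $D$, not necessarily odd, put $\Pi^\circ=\Pi-\Pi(0)$. Call $\Pi$ *flat* if $\operatorname{vol}\{x\in\mathbb Z_p^N:|\Pi(x)-c|_p\le1\}$ is the same for all $|c|_p\le p$. In that case $\psi(\Pi)$ integrates to zero over $\{|\Pi|_p\le p\}$.

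Apply the facts on fibre volumes and cells, with the constant term as the last variable. They give finitely many semialgebraic functions $\omega_j$ such that every non-flat $\Pi$ satisfies
$$\min_j|\Pi(0)-\omega_j(\Pi^\circ)|_p\le C.\tag{A.2}$$
Indeed, far from the centres, changing $\Pi(0)$ by norm at most $p$ changes neither the cell nor the relevant norms.

Call $(P,y)$ *stationary* if (A.2) holds for
$$\Pi(x)=P(y+r\eta+rx)-P(y)+G(x),\tag{A.3}$$
for all nonzero $r\in p\mathbb Z_p$, all $\eta\in\mathbb Z_p^N$, and all $G\in\mathbb Z_p[x]$ of degree at most $D$. This condition is semialgebraic.

Flatness of (A.3) does not depend on $\eta$ or $G$. So every non-stationary $y$ lies in a set $\{x\in y+r\mathbb Z_p^N:|P(x)-P(y)|_p\le p\}$ over which $\psi(P)$ integrates to zero. Such sets are nested or disjoint. Removing the maximal ones bounds the integral over a residue class by the volume of its stationary points.

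Let $Z_P$ be the set of tuples $(y_1,\dots,y_M)$ of stationary points in $\mathbb Z_p^N$, any $N$ of which have unit determinant. Step 1 gives $|I(P)|^M\le C\operatorname{vol}Z_P$ for broad $P$.

### Step 3: choosing a generic point

List the coordinates of $(P,y_1,\dots,y_M)$ as $x_1,x_2,\dots$, starting with those of $P$. Let $\varrho$ be the powers of $p$ that define $B(b)$. Up to a null set, $\{P\in B(b),\ y\in Z_P\}$ is a union of boxes
$$x_j=\theta_j(\varrho,\tau,t_1,\dots,t_{j-1})+\tau_jt_j,\qquad t_j\in\mathbb Z_p.\tag{A.4}$$
Here $\tau_j\in p^{\mathbb Z}$, and $\theta$ belongs to a fixed finite list of semialgebraic maps.

To see this, apply cell decomposition in the last variable. Each fibre of a cell is a point or a union of balls of the displayed form, with boundedly many of each radius. Which balls occur, and the prepared norms on them, depend only on finitely many norms and conditions in the earlier variables. Repeat the argument with those.

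Since $H\le M$, the integral in (A.1) is at most a constant times the sum over boxes of $\prod_P|\tau_j|_p\prod_y|\tau_j|_p^{H/M}$. Suppose that (A.1) fails along a sequence $R\to\infty$, with a large constant in $O(\delta)$. Radii below $R^{-C}$ contribute a negligible geometric sum, and only a power of $\log R$ boxes remain. So one box violates the same bound, up to a factor $R^\delta$.

Pass to an ultrapower along this sequence, and put $|x|=\exp\lim(\log|x|_p/\log R)$. Let $E_0\subset\mathbb Q_p$ be a countable field containing all defining constants. Adjoin $\varrho$, $\tau$, and the elements $p^{\lceil c\log_pR\rceil}$ for rational $c>0$, obtaining a field $E_1$. Choose an infinite sequence $t_1,t_2,\ldots\in\mathbb Z_p$ algebraically independent over $E_0$.

In a polynomial in these generators, collect the terms whose exponents of $p$ differ by an ordinary integer. Unless the polynomial vanishes, one group dominates. Hence $|\cdot|$ is a real absolute value on $E_1(t_1,t_2,\dots)$, trivial on $E_0$, and equal to the Gauss norm in the $t_j$. Extend it to an algebraic closure $\Omega$, compatibly with the ultrapower. Let $\mathcal O$ be the valuation ring of $\Omega$, and let $E$ be the algebraic closure of $E_1$. Nonzero integers now have norm one.

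Formula (A.4) gives a point $(P,y_1,\dots,y_M)$ over $\Omega$. Let $t'$ and $t''$ be the box coordinates belonging to $P$ and to $y$. Define
$$\Lambda=\sum_j\mathcal O\,\frac{\partial P}{\partial t'_j},\qquad\bar a=-\frac1M\log\Big|\det\frac{\partial y}{\partial t''}\Big|.$$
For a module of polynomials, let $\ell$ be the supremum of $\log|\det|$ over tuples of its elements, computed in the monomial basis of the ambient space. Since (A.4) is triangular, the supposed failure gives
$$\ell(\Lambda)-H\bar a\ge\sum(1-u_\alpha)(1-b\cdot\alpha)+C_1\delta,\tag{A.5}$$
with $C_1$ as large as we wish. Also $\ell(\Lambda)\le\nu_D$, so $\bar a$ is bounded in terms of $N,H,D$.

Appendix B constructs an admissible pair with
$$a_+\le\bar a+\delta,\qquad\ell(\Lambda)\le\sum_\alpha\min\{s_\alpha,1-b\cdot\alpha\}+O(\delta).\tag{A.6}$$
Each minimum is at most $u_\alpha s_\alpha+(1-u_\alpha)(1-b\cdot\alpha)$. Thus (5.4) contradicts (A.5). ∎

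## Appendix B Construction of the admissible pair

We use two standard facts about valuations.

**(V1)** If $z_1,\dots,z_m\in\mathcal O$ have residues algebraically independent over the residue field of $E$, then $|\partial\phi/\partial z_j|\le|\phi|$ for every $\phi$ algebraic over $E(z)$.

This is clear on $E(z)$. The value group is divisible and the residue characteristic is zero, so the valuation ring of the algebraic closure is a strict henselization. Derivations of the valuation ring extend through étale algebras.

**(V2)** Let $E'\subset\Omega$ be algebraically closed of finite transcendence degree over $E$, and let $x\in\Omega\setminus E'$. Then $x=\theta+\tau z$, where $\theta\in E'$, $\tau\in E$, and $z\in\mathcal O$ has residue transcendental over that of $E'$. Moreover $|\tau|$ is the distance from $x$ to $E'$.

Residue transcendence degree never exceeds transcendence degree, and they agree for fields generated by finitely many $t_j$. So they agree for $E'(x)/E'$. Factor a rational function with transcendental residue into linear factors.

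### Estimates at one point

Fix $y=y_i$. Starting from the algebraic closure of $E(t')$, adjoin the coordinates of $y$ one at a time, always choosing one at the greatest distance and taking the algebraic closure. By (V2) this produces coordinates $z_1,\dots,z_N$. By (V1), with new scale factors $\tau_j\in E$,
$$T:=\frac{\partial y}{\partial z}=U\operatorname{diag}(\tau_j),\qquad|\tau_j|=e^{-a_j},\qquad0\le a_1\le\dots\le a_N.$$
The matrix $U$ is integral and unitriangular up to the order of its rows.

The Smith normal form gives
$$T\mathcal O^N+\mathcal Oy=U'\operatorname{diag}(\tau_j')\mathcal O^N,\qquad|\tau_j'|=e^{-c_j},\qquad0=c_1\le\dots\le c_N,$$
where $\tau_j'\in E$ and $U'$ is unimodular and algebraic over $E(t',z)$. We have $c_j\le a_j$ and
$$\rho:=\sum_j(a_j-c_j)=\log|T^{-1}y|\le a_N.$$

Taylor expansion in $z$, written $\phi\mapsto\phi(\zeta)=\sum\partial_z^\gamma\phi\,\zeta^\gamma/\gamma!$, is a ring homomorphism. By (V1), every coefficient has norm at most $|\phi|$.

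For a polynomial $Q$ over $\Omega$, let $|Q|_y$ be the supremum of the norms of the coefficients of $Q(y(\zeta))$. The coefficients of $Q$ itself are not expanded. Let $[Q]_y$ be the same supremum without the constant term. An extra subscript $h$ means that $\zeta_j$ is first replaced by $(\tau_h/\tau_j)\zeta_j$ for $j<h$. Finally, $\|Q\|$ is the largest norm of a coefficient of $Q$, and $\mathcal E=\sum x_j\partial_j$.

**Lemma B.1.** Suppose that, in some unimodular coordinates, $Q$ involves only the variables in a set $J$ of size $l$.

1. If the minor of $U$ on the rows $J$ and the first $l$ columns is a unit, then $|\partial_jQ|_{y,h}\le e^{a_l}[Q]_{y,h}$ for $h\le l$.
2. If the same minor of $U'$ is a unit and $Q$ is a form, then $|\partial_jQ|_y\le e^{c_l}|Q|_y$.
3. In all cases, $|\mathcal EQ|_y\le e^\rho[Q]_y$.

Parts 1 and 2 also hold when $y(\zeta)$ is replaced by $T\zeta$ and $U'\operatorname{diag}(\tau')\zeta$, respectively.

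*Proof.* The chain rule gives $\nabla_\zeta Q(y(\zeta))=\nabla Q(y(\zeta))\,T(\zeta)$. A minor with unit constant term is invertible in $\mathcal O[[\zeta]]$, which proves part 1. For a form, Euler's identity also bounds $\nabla Q\cdot y$, which gives part 2. For part 3, write $y=T(T^{-1}y)$ and expand. The same arguments apply to the linear substitutions. ∎

Put $\Lambda^+=\Lambda+V_D(\mathcal O)$. By the *colength* of a sublattice we mean the difference of the values of $\ell$.

**Lemma B.2.** For $Q\in\Lambda^+$ and real $0<r\le1$,
$$[Q]_y\le\max\Big\{r^{-1},\ \max_{\gamma\ne0}r^{|\gamma|}|\partial^\gamma Q|_y\Big\}.$$
On a sublattice $\Lambda_y\subset\Lambda^+$ of colength at most $a_+$, we have for every $h$
$$[Q]_{y,h}\le\max\Big\{1,\ e^{-a_h}r^{-1},\ \max_{\gamma\ne0}r^{|\gamma|}|\partial^\gamma Q|_{y,h}\Big\}.$$

*Proof.* By density, it suffices to treat the norms of the elements $r=p^{\lceil c\log_pR\rceil}$. Let $\mathcal D_\iota$ run over the partial derivatives in $(t',z)$, and let $\mathcal D=\sum\epsilon_\iota\mathcal D_\iota$, with coefficients algebraic over $E(t',z)$. We claim that
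$$|\nabla P(y)\cdot\mathcal Dy|\le\max_{\iota,\,\gamma\ne0}\big\{|\epsilon_\iota|,\ |\mathcal Dy/r|,\ |r^{|\gamma|}(\partial^\gamma\mathcal DP)(y)|\big\}.\tag{B.1}$$

Scale $\mathcal D$ so that the right side is $1$. In (A.3), take $G(0)=0$, and take unused variables $t_j$ for $\eta$ and for the other coefficients of $G$. Stationarity gives an element $\omega$, algebraic over $E_0(\Pi^\circ)$, with $|\Pi(0)-\omega|\le1$.

Extend $\mathcal D$ by $\mathcal D\eta=-\mathcal Dy/r$, and let $-\mathcal DG$ be the nonconstant part of $(\mathcal DP)(y+r\eta+rx)$. These values have norm at most one, so the extension does not increase norms, by (V1). It kills $\Pi^\circ$, and hence $\omega$. Therefore
$$\mathcal D\Pi(0)=(\mathcal DP)(y+r\eta)-(\mathcal DP)(y)-\nabla P(y)\cdot\mathcal Dy$$
has norm at most one. So does the difference of its first two terms. This proves (B.1).

A linear form bounded by the maximum of finitely many others is an integral combination of them. Thus there are integral $e_\iota,\beta,m_\gamma$, algebraic over $E(t',z)$, such that
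$$(\mathcal D_\iota P)(y)=\mathcal D_\iota\big(P(y)\big)+e_\iota+\frac{\beta\cdot\mathcal D_\iota y}r+\sum_{\gamma\ne0}m_\gamma r^{|\gamma|}(\partial^\gamma\mathcal D_\iota P)(y).\tag{B.2}$$
Taking $\mathcal D=\partial/\partial z_j$ and $|r|\to1$ in (B.1) gives $|\partial_{z_j}(P(y))|\le1$. The derivations commute, so all nonconstant Taylor coefficients of $\mathcal D_\iota(P(y))$ are integral.

Expand (B.2) in $\zeta$, multiply by arbitrary constants $\epsilon_\iota\in\mathcal O$, and sum. With $Q=\sum\epsilon_\iota\mathcal D_\iota P$ and $\xi(\zeta)=\sum\epsilon_\iota(\mathcal D_\iota y)(\zeta)$, we obtain the first inequality, because $\xi$ is integral.

The condition $\xi(0)\in T\mathcal O^N$ defines a sublattice of colength at most $a_+$. On it, we can adjust the coefficients of the $\partial/\partial z_j$ to make $\xi(0)=0$ without changing $Q$. Every coefficient of $\xi$ involving $\zeta_j$ has norm at most $|\tau_j|$. After the substitution indexed by $h$, all have norm at most $e^{-a_h}$. This gives the second inequality. Adding elements of $V_D(\mathcal O)$ preserves both. ∎

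We record three consequences for $Q\in\Lambda^+$. Under the hypothesis of Lemma B.1(1), let $r$ increase to $e^{-a_l}$. The derivative terms are absorbed, and
$$[Q]_y\le e^{a_l},\qquad[Q]_{y,h}\le e^{a_l-a_h}\quad(Q\in\Lambda_y,\ h\le l).\tag{B.3}$$
Taking $l=N$, differentiating up to $k$ times, and using $Q(0)=0$ gives
$$\|Q\|\le e^{(k+1)a_N}\qquad(Q\in\Lambda^+\cap V_k).\tag{B.4}$$
Finally,
$$[Q]_y\le\|Q\|^{1/2}.\tag{B.5}$$
This is immediate if $\|Q\|\le1$, and otherwise follows by taking $r=\|Q\|^{-1/2}$.

### Choosing $N$ points

By the chain rule and (V1), the average of $a_+$ over the $M$ points is at most $\bar a$. So a proportion bounded below independently of $M$ have $a_+\le\bar a+\delta$. For large $M$, arbitrarily many of these have vectors $(a,c)$ within $\delta$ of each other. We use the values at one of them for all, which causes errors $O(\delta)$.

Choose $N$ of these points at random, relabel them $y_1,\dots,y_N$, and make them the coordinate vectors. With positive probability, at each $y_i$ both minor conditions of Lemma B.1 hold for every $J$ containing $i$. Indeed, each condition asks that the points $y_m$, $m\notin J$, successively avoid proper subspaces over the residue field. Each such subspace contains fewer than $N$ of the points. Fix such a choice.

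Order the monomials in the original coordinates by increasing degree. Let $e^{s_\alpha}$ be the largest norm of the coefficient of $x^\alpha$ among elements of $\Lambda^+$ with no later monomial. Lattices over $\mathcal O$ have triangular bases. Hence $s_\alpha\ge0$ and $v_k=\ell(\Lambda^+\cap V_k)$.

By (V1), the coefficients of elements of $\Lambda$ have norm at most $e^{1-b\cdot\alpha}$. This gives (A.6), and (B.4) gives (5.1). It remains to prove (5.2) and (5.3) up to $O(\delta)$; replacing $s_\alpha$ by $\max(s_\alpha-O(\delta),0)$ then removes the errors. The numbers $v_k$ are invariant under unimodular changes of variables.

### Proof of (5.2)

Let $\Lambda_0=\{Q:[Q]_{y_i}\le1\text{ for }i\le N\}$. Choose auxiliary generic coordinates in which all leading minors of all $N$ matrices $U$ are units. Filter $V_k$ by the last variable that occurs. The $l$-th quotient has dimension $e_k(l)$, so (B.3) gives
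$$v_k\le\ell(\Lambda_0\cap V_k)+\sum_le_k(l)a_l.\tag{B.6}$$

Next filter $V_k$ by the lowest degree $d$ that occurs. The operator $\prod_{d<d'\le k}(\mathcal E-d')$, with $d'$ odd, isolates that component. By Lemma B.1(3),
$$\ell(\Lambda_0\cap V_k)\le\sum_{d\le k}\ell(\Lambda_0\cap S_d)+\kappa'\rho,\tag{B.7}$$
where
$$\kappa'=\sum_{d\le k}\tfrac{k-d}2\,n_d(N)=\kappa_k-\sum_{d\le k}e_d(N).$$

Return to the coordinates defined by $y_1,\dots,y_N$. For $Q\in\Lambda_0\cap S_d$, Euler's identity gives $|Q(y_i)|\le e^\rho$. At a cost of $N\rho$ in $\ell$, we may therefore require $|Q|_{y_i}\le1$ for every $i$.

Let $x^\alpha$ be the lexicographic leading monomial of such a form, with $x_N>\dots>x_1$. Let $l$ be the largest index with $\alpha_l>0$. Write
$$Q=x_l^{\alpha_l}Q_0(x_1,\dots,x_{l-1})+\text{lower powers of }x_l.$$
The lowest-order part of $Q(y_l(\zeta))$ is $Q_0(T\zeta)$. Since $Q_0$ does not involve $x_l$, the polynomial $Q_0(U'\operatorname{diag}(\tau')\zeta)$ is also integral.

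Differentiate $Q_0$ successively in $x_{l-1},\dots,x_1$. For $x_j$, use the linear version of Lemma B.1(2) with $J=\{1,\dots,j,l\}$. The logarithm of the norm of the leading coefficient is then at most $\sum_{j<l}c_{j+1}\alpha_j$.

If $l\ge2$, we may instead apply $\partial_l^{\alpha_l}$ first and argue at $y_{l-1}$. This replaces $c_l\alpha_{l-1}$ by $c_l\alpha_l$. The better bound is
$$\sum_{j<l}c_{j+1}\alpha_j-c_l\max(\alpha_{l-1}-\alpha_l,0).\tag{B.8}$$

Sum over the $\alpha$ of degree $d$ with a given $l$. The monomials $x^\alpha/x_l$ form a symmetric set and $c_1=0$. So the first term sums to $\sum c\cdot\alpha-c_ln_{d-1}(l)$. Counting multiples of $x_lx_{l-1}^j$ and of $x_l^jx_{l-1}^j$ gives
$$\sum\max(\alpha_{l-1}-\alpha_l,0)=\sum_{j\ge1}\big(n_{d-1-j}(l)-n_{d-2j}(l)\big)=e_d(l)-n_{d-1}(l),$$
where terms with negative subscripts are zero. Therefore
$$\ell(\Lambda_0\cap S_d)\le N\rho+\sum_l\Big\{\binom{N+d-1}N-e_d(l)\Big\}c_l.$$

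After summing over $d$, the coefficient of each $c_l$ is at least $\kappa'$. Since $\rho=\sum(a_l-c_l)$, we can absorb $\kappa'\rho$ by replacing $c_l$ with $a_l$. Now (B.6), (B.7) and $\rho\le a_N$ give (5.2).

### Proof of (5.3)

Implied constants in this part are absolute. Put $v=\ell(\Lambda^+\cap S_3)$. By (B.4), $v_3\le v+4Na_N$. We bound $v$ in two ways.

Apply (B.5) to a Smith basis of $\Lambda^+\cap S_3$. This gives $v\le2\ell(\Lambda_0\cap S_3)$. For each $l$, at most $2N$ cubic monomials with largest index $l$ have a repeated variable. Hence (B.8) gives
$$v\le2\sum_{i<j<l}(a_{i+1}+a_{j+1})+O(N)a_+.\tag{B.9}$$

For the second bound, intersect with all the $\Lambda_{y_l}$, at a cost of at most $Na_+$. Let $Q$ have leading monomial $x_ix_jx_l$, with $i<j<l$. By (B.3), $[Q]_{y_l,i+1}\le e^{a_l-a_{i+1}}$. Pass to $Q_0$ as above and use the linear version of Lemma B.1(1). Differentiating in $x_j$ and $x_i$ costs $e^{a_{j+1}+a_{i+1}}$, so the leading coefficient has norm at most $e^{a_l+a_{j+1}}$.

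For $x_i^2x_l$ and $x_ix_l^2$, the same argument without the substitution gives $e^{3a_l}$. For pure cubes use (B.4). Thus
$$v\le\sum_{i<j<l}(a_{j+1}+a_l)+O(N)a_+.\tag{B.10}$$

Add one third of (B.9) to two thirds of (B.10). The coefficient of $a_m$ is at most
$$\tfrac13N^2+\tfrac23m(N-m)+O(N).$$
The average of $m(N-m)$ over the last $j+1$ indices is at most $Nj/2-j^2/3\le3N^2/16$. The sequence $a$ is a nonnegative combination of indicators of such final segments. Hence
$$v_3\le\Big(\big(\tfrac13+\tfrac18\big)N^2+O(N)\Big)a_+,$$
which is (5.3). ∎
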